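# A polynomial-time algorithm for $P_*(\kappa)$ linear complementarity problems with planar or strongly 2-connected negative feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known bounds for interior-point methods on $P_*(\kappa)$ linear complementarity problems (LCPs) grow as a power of $\kappa$, which can be exponential in the input length. We give a deterministic exact algorithm, polynomial in the input length alone, for two families of rational $P_*$ matrices. The first consists of the matrices without positive feedback cycles whose strong components are strongly 2-connected or have a planar bipartite graph. The second consists of the matrices given as a nonsingular totally nonnegative matrix plus a nonnegative diagonal, together with a two-block primal-dual version. Both results follow from a theorem on sign-nonsingular systems of piecewise linear equations. The algorithm solves linear programs over adaptively refined grids, and its analysis rests on Euler's formula. It also solves $P$-matrix LCPs of any fixed bandwidth in time polynomial in the input length and in the inverse of the entrywise relative distance to a non-$P$-matrix.

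**Keywords:** $P_*(\kappa)$ LCPs, polynomial complexity, sign-nonsingular matrix, totally nonnegative matrix, linear programming relaxation.

## 1. Introduction

Given rational $M\in R^{n\times n}$ and $q\in R^n$ of total encoding length $L$, the LCP asks for vectors $x,s$ with

$$s=Mx+q,\qquad xs=0,\qquad x\ge0,\ s\ge0, \tag{1}$$

where $xs$ is the componentwise product. For $\kappa\ge0$, the matrix $M$ belongs to $P_*(\kappa)$ if every $x\in R^n$ satisfies

$$(1+4\kappa)\sum_i\big(x_i(Mx)_i\big)^+\ \ge\ \sum_i\big(x_i(Mx)_i\big)^-. \tag{2}$$

The union $P_*$ of these classes contains the $P$-matrices, whose principal minors are positive. It is contained in the class $P_0$, whose principal minors are nonnegative [1].

Kojima et al. [1] showed that interior-point methods solve (1) in time polynomial in $L$ and $\kappa$. Later work on kernel functions improved the dependence of large-update methods on $n$ and kept the factor $1+2\kappa$; see Lesaja and Roos [2] and Li, Zhang and Huang [3]. Recently, Ma, Végh and Vladu [4] reduced this factor to $\sqrt{1+\kappa}$. E.-Nagy and Végh [5] replaced $\kappa$ by its infimum $\kappa^*$ over all positive diagonal scalings of $M$. Even $\kappa^*$ can be exponential in $L$, and polynomial bounds without such a parameter are known only for special classes. Table 1 lists some of these results.

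Table 1. Several known complexity bounds

| matrices | bound | reference |
|---|---|---|
| $P_*(\kappa)$ | $O((1+2\kappa)\sqrt n\log n\log\frac n\epsilon)$ large-update iterations | [2], [3] |
| $P_*(\kappa)$ | $O(n^{9/8}\sqrt{1+\kappa}\,(L+\log(2+\kappa)))$ iterations | [4] |
| $P_*$ | $(1+\kappa^*)\,\mathrm{poly}(L)$ | [5] |
| $Z$-matrices | $\mathrm{poly}(L)$ | [6] |
| tridiagonal and Hessenberg $P$-matrices | $\mathrm{poly}(L)$ | [7] |

Our starting point is the set of three test problems in [3]. For each of them, the signs in a planar network already force the principal minors to be nonnegative. We show that this structure gives a polynomial algorithm, however large $\kappa$ is.

The *digraph* of $M$ has an arc $j\to i$ of sign $-\operatorname{sign}m_{ij}$ whenever $i\ne j$ and $m_{ij}\ne0$. We say that $M$ has *no positive feedback* if the signs on every directed cycle have product $-1$. The *bipartite graph* of $M$ joins row $i$ to column $j$ whenever $i=j$ or $m_{ij}\ne0$. A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. We consider two types of matrices.

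**Type A.** $M$ has no positive feedback, and each strong component of its digraph is strongly 2-connected or has a planar bipartite graph.

**Type B.** $M$ is given in one of the forms

$$\Lambda(T+D)\Lambda,\qquad \Lambda\begin{pmatrix}D_1&T_1\\-T_2&D_2\end{pmatrix}\Lambda .$$

Here $T,T_1,T_2$ are nonsingular and TN, the matrices $D,D_1,D_2$ are nonnegative and diagonal, and $\Lambda$ is diagonal with entries $\pm1$.

The main result, Theorem 4.7, solves (1) in time $\mathrm{poly}(L)$ for every $P_*$ matrix of either type. It assumes no bound on $\kappa$ or on the treewidth, and it needs no starting point. Theorem 4.3 is the corresponding result for piecewise linear systems. Section 4.4 treats band $P$-matrices with arbitrary signs. It gives a condition-number answer and a smoothed answer to the question on fixed bandwidth posed by Gärtner and Sprecher [7].

It is classical that the absence of positive feedback gives uniqueness of solutions [8, 9]. The sign patterns concerned were characterized by Robertson, Seymour and Thomas [10] and by McCuaig [11]. Kakimura [12] treated LCPs in which the signs of the data determine the signs of the solution, which is not assumed here. Our relaxation is of Sherali–Adams type [13]; discretized relaxations of this kind give approximate solutions at bounded treewidth [14]. Counting sign changes with Euler's formula goes back to Cauchy's rigidity theorem (see also [15]), and the signings that we use are Kasteleyn's [16]. The step that yields an algorithm is that this count remains valid for the relaxation, and so shows where the grids must be refined.

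Section 2 describes the systems and the generic algorithm. Section 3 constructs the sign-counting functions, and Section 4 derives the complexity bounds. Examples and concluding remarks follow in Sections 5 and 6.

We write $t^+=\max\{t,0\}$ and $t^-=(-t)^+$, componentwise for vectors. The identity matrix is $I$, and $\mathbb E$ denotes expectation. Piecewise linear (PL) functions are continuous and are given by lists of rational breakpoints and affine pieces. The size of an object is its binary encoding length, and time means bit operations.

## 2. Preliminaries

A *pattern* is a matrix $\sigma\in\{0,\pm1\}^{N\times N}$. It is *sign-nonsingular* if every real matrix with these signs is nonsingular. Its bipartite graph $G$ has an edge for each nonzero entry.

The graph of a sign-nonsingular pattern has a perfect matching, so we may permute the columns to make the diagonal nonzero. The pattern is *irreducible* if its digraph is then strongly connected. Equivalently, $G$ is connected and each edge lies in a perfect matching. For $N\ge2$, such a graph is 2-connected [17]. It is a *brace* if, in addition, any two disjoint edges lie in a perfect matching. For $N\ge3$, this holds exactly when the digraph is strongly 2-connected [10].

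We call a sign-nonsingular pattern *admissible* if the graph of each irreducible diagonal block is planar or is a brace. We study the system

$$F_i(z):=\sum_{j:\,\sigma_{ij}\ne0}\sigma_{ij}\,g_{ij}(z_j)=0,\qquad i=1,\dots,N, \tag{3}$$

where each $g_{ij}:R\to R$ is a strictly increasing PL function.

**Lemma 2.1.** *If $\sigma$ is sign-nonsingular, then (3) has a unique solution $z^*$. It is rational and has polynomial size.*

*Proof.* We have $F(z)-F(z')=A(z-z')$, where $A$ has pattern $\sigma$ and $|a_{ij}|$ lies between the extreme slopes of $g_{ij}$. These matrices form a compact set of nonsingular matrices. Hence $\|F(z)-F(z')\|\ge c\|z-z'\|$ for some $c>0$, so $F$ is injective and has closed image. The image is open by invariance of domain, and therefore equals $R^N$. Finally, $z^*$ solves a nonsingular linear system made of pieces of the $g_{ij}$, so Cramer's rule bounds its size. □

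The irreducible blocks can be solved in topological order, with known values absorbed into the functions $g_{ii}$. Blocks of order one are trivial. It is therefore enough to treat irreducible patterns with $N\ge2$.

The algorithm applies to an *$r$-local system*, where $r$ is fixed. This is a system of $m$ equations in $m$ variables, each of which sets to zero a sum of univariate PL functions of at most $r$ variables.

Each variable $v$ has a finite grid $\mathcal T_v\subset[-R,R]$. The grid contains $\pm R$ and all breakpoints of the functions of $v$ in that range. Its *cells* are the grid points and the open intervals between consecutive grid points.

The linear program $LP(\mathcal T)$ asks for a probability distribution $\mu_U$ on the tuples of cells of each set $U$ of at most $r$ variables, subject to two conditions:

- If $U'\subset U$, then $\mu_{U'}$ is the marginal of $\mu_U$.
- If $U$ is the set of variables of an equation, then $\mu_U$ is supported on tuples whose product contains a solution of that equation.

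All functions are affine on cells, so the allowed tuples are easy to list. If the system has a solution in $(-R,R)^m$, then the point mass on its cells is feasible.

The *median cell* of $v$ is the first cell at which the cumulative mass of $\mu_v$ reaches $1/2$. To *refine* an open cell, we insert its midpoint if its length exceeds $\Delta^{-2}$. Otherwise the cell contains at most one fraction with denominator at most $\Delta$, and we insert that fraction if it exists. It can be found by continued fractions [18].

```
Generic Grid Refinement Algorithm

Input:
  an r-local system;
  a range R and a denominator bound Δ, both powers of two;
  a threshold τ > 0;
begin
  initialize each grid with -R, R and the breakpoints between them;
  repeat
    find a feasible point μ of LP(T);
    replace every function by its affine piece on the median cell
      of its variable (at a grid point, take the piece to the right);
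    if this linear system is nonsingular and its solution
      solves the given system, then return that solution;
    refine every open cell c of every variable v with μ_v(c) ≥ τ;
end
```

Fig. 1. Generic algorithm

We use the following standard fact several times.

**Lemma 2.2.** *Distributions on the bags of a tree decomposition that agree on the intersections of adjacent bags are the marginals of one joint distribution.*

*Proof.* Sample the root bag. Then sample each child bag conditionally on its intersection with its parent. □

## 3. Sign-counting functions and their properties

Let $\omega\in\{\pm1\}^N$. Row $i$ is *mixed* under $\omega$ if the numbers $\sigma_{ij}\omega_j$ include both $1$ and $-1$. Every sign-nonsingular pattern has the property

$$\text{no }\omega\in\{\pm1\}^N\text{ makes all rows mixed.} \tag{4}$$

Indeed, if all rows were mixed, suitable magnitudes would make $\omega$ a null vector.

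A *local distribution* is a family of distributions on $\{\pm1\}^U$, one for each set $U$ of at most seven columns, with consistent marginals. It need not come from a distribution on $\{\pm1\}^N$. It still defines the expectation of any sum of functions of two coordinates. The following theorem extends (4) to local distributions.

**Theorem 3.1.** *Let $\sigma$ be irreducible and sign-nonsingular, with $N\ge2$, and let $G$ be planar or a brace. For each row $i$ there is a graph $H_i$ of treewidth at most two, computable in polynomial time, whose vertices are columns and include the neighbors of row $i$. There is also a function $Q_i(\omega)$, which is a sum of functions of $(\omega_j,\omega_k)$ over the edges $jk$ of $H_i$, such that:*

(i) *$Q_i(\omega)\ge0$ always, and $Q_i(\omega)\ge2$ if row $i$ is mixed;*

(ii) *$\sum_i\mathbb E\,Q_i\le2N-2$ for every local distribution.*

The proof takes three lemmas. *Switching* means multiplying some rows and columns by $-1$. It preserves (4) and the conclusion of the theorem.

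**Lemma 3.2.** *Let $\sigma$ be an irreducible pattern with all $\sigma_{ii}=1$.*

(i) *For each $j_0$, some sign vector makes all rows other than $j_0$ mixed.*

(ii) *If (4) holds, then every directed cycle is negative.*

(iii) *Any two signings of $G$ that satisfy (4) differ by switching.*

*Proof.* Suppose that $\omega$ is defined on a nonempty proper subset of the columns. By strong connectivity, some arc $j\to i$ leaves this subset. Setting $\omega_i=-\sigma_{ij}\omega_j$ makes row $i$ mixed. Repeating this step from $\{j_0\}$ proves (i).

On a positive cycle, the same rule can be satisfied on every arc. Extending from that cycle would make all rows mixed, which proves (ii).

For (iii), switch rows so that both signings have positive diagonal. By (ii), their entrywise product multiplies to $1$ along every directed cycle, and hence along every closed walk. Let $\lambda_i$ be its product along a path from $1$ to $i$. Strong connectivity makes this independent of the path. Switching row $i$ and column $i$ by $\lambda_i$, for all $i$, takes one signing to the other. □

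For two neighbors $j,k$ of row $i$, put

$$d^i_{jk}(\omega):=\tfrac12\big(1-\sigma_{ij}\sigma_{ik}\omega_j\omega_k\big)\in\{0,1\}.$$

**Lemma 3.3.** *Let $G$ be the graph of an irreducible pattern with $N\ge2$. If $G$ is planar, then it has a signing for which the conclusion of Theorem 3.1 holds. If $G$ is a planar brace, we may also require:*

(iii) *every 4-cycle, with rows $i,i'$ and columns $j,k$, has sign product $-1$, and $jk$ is an edge of both $H_i$ and $H_{i'}$.*

*Proof.* Fix a plane embedding. Each face $f$ is bounded by a cycle, of length $2\ell_f$ say. Euler's formula gives

$$\sum_f(\ell_f-1)=2N-2. \tag{5}$$

Choose a Kasteleyn signing [16], in which each bounded face has sign product $(-1)^{\ell_f-1}$. The same then holds for the outer face, because (5) is even.

Let $H_i$ join the neighbors of row $i$ that are consecutive in the cyclic order around $i$. Let $Q_i$ be the sum of $d^i_{jk}$ over the corners at $i$. Thus $Q_i$ counts the sign changes around row $i$, and (i) holds.

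A face $f$ has $\ell_f$ corners at rows. The product of $\sigma_{ij}\sigma_{ik}\omega_j\omega_k$ over these corners is $(-1)^{\ell_f-1}$. Hence they cannot all be sign changes, and

$$\sum_{\text{row corners of }f}d^i_{jk}(\omega)\le\ell_f-1. \tag{6}$$

The columns of $f$ form a cycle or an edge, which has a tree decomposition with bags of size at most three. By Lemma 2.2, (6) holds in expectation for every local distribution. Summing over the faces and using (5) proves (ii). In particular, this signing satisfies (4).

Now let $G$ be a brace. Two opposite edges of a 4-cycle extend to a perfect matching. With that matching as the diagonal, the 4-cycle becomes a directed 2-cycle. Its sign product is therefore $-1$, by Lemma 3.2(ii). It follows that $G$ contains no $K_{2,3}$, since the sign products of the three 4-cycles of $K_{2,3}$ multiply to $1$.

Add to $H_i$ the chord $jk$ for each 4-cycle through $j,i,k$. If two such chords crossed, planarity would force their 4-cycles to share the other row as well. This would create a $K_{2,3}$. Thus $H_i$ remains outerplanar, and its treewidth is at most two. □

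**Lemma 3.4.** *Let two bipartite graphs intersect exactly in a 4-cycle $C$. Suppose that each has a signing, graphs $H_i$ of treewidth at most two, and functions $Q_i$ satisfying (i)–(iii). Then so does their union.*

*Proof.* Both signings have product $-1$ on $C$. After switching one of them, they agree on $C$. Let $a,a'$ be the rows of $C$ and $j,k$ its columns. Use superscripts to distinguish the two graphs. For $i\in\{a,a'\}$, define

$$H_i:=H_i^1\cup H_i^2,\qquad Q_i:=Q_i^1+Q_i^2-2d^i_{jk},$$

and leave the other rows unchanged. The graphs $H_i^1$ and $H_i^2$ meet in the edge $jk$, so their union has treewidth at most two.

If $d^i_{jk}=1$, then row $i$ is mixed in both graphs, and $Q_i\ge2$. If $d^i_{jk}=0$, then $Q_i=Q_i^1+Q_i^2\ge0$. A row that is mixed in the union is mixed in one of the two graphs, because both contain column $j$. This proves (i).

Since $C$ has sign product $-1$, we have $d^a_{jk}+d^{a'}_{jk}=1$. The union has $N=N_1+N_2-2$ rows, so

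$$\sum_i\mathbb E\,Q_i\le(2N_1-2)+(2N_2-2)-2=2N-2.$$

This proves (ii).

A 4-cycle contained in neither graph would have one vertex on each side of $C$, and its other two vertices would be opposite vertices of $C$. The first graph would then contain a $K_{2,3}$, which (iii) excludes. Hence (iii) is inherited by the union. □

*Proof of Theorem 3.1.* The planar case follows from Lemmas 3.3 and 3.2(iii).

For braces we use the structure theorem of [10, 11]. It states that a brace with a sign-nonsingular signing is either the Heawood graph or is obtained from planar braces by repeated trisums. A trisum glues three graphs along a common 4-cycle and may then delete edges of that cycle. The algorithm in [10] finds such a decomposition in polynomial time.

The Heawood graph has seven columns, and each row has three neighbors. Take $H_i$ to be the triangle on these neighbors and $Q_i$ to be the sum of its three functions $d^i_{jk}$. Then $Q_i$ is $2$ if row $i$ is mixed and $0$ otherwise. A local distribution on seven columns is a true distribution, so (4) gives (ii).

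In the other case, perform the trisums without deleting edges. This gives a graph $\widehat G$ that contains $G$ and has the same vertices. By Lemmas 3.3 and 3.4, $\widehat G$ has a signing with properties (i) and (ii). A row that is mixed in $G$ is mixed in $\widehat G$. The restriction of the signing to $G$ therefore satisfies (i) and (ii), and hence (4). By Lemma 3.2(iii), it differs from $\sigma$ by switching. □

## 4. Complexity analysis of the algorithm

The analysis has two parts. First, after polynomially many iterations the relaxation puts little mass on open cells that contain coordinates of the solution. Second, Theorem 3.1 then forces it to put most of its mass on those coordinates exactly.

### 4.1 Growth of the grids

Assume that the system has a solution in $(-R,R)^m$. For the analysis only, we *mark* some fractions in $(-R,R)$ with denominators at most $\Delta$ for each variable. Let $P\ge1$ be the total number of marks. A cell is *uncertain* if it is open and contains a mark of its variable. Put

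$$\beta:=\sum_v\ \sum_{c\text{ uncertain}}\mu_v(c),\qquad b:=\log_2(4R\Delta^2).$$

**Lemma 4.1.** *Unless the algorithm has already stopped, one of its first $Pb+1$ iterations has $\beta<P\tau$. These iterations take time polynomial in the input size, $P$, $b$ and $1/\tau$.*

*Proof.* There are at most $P$ uncertain cells. If $\beta\ge P\tau$, one of them has mass at least $\tau$ and is refined. The cell containing a given mark has length at most $\Delta^{-2}$ after at most $b-1$ refinements. One more refinement makes the mark a grid point. So $\beta\ge P\tau$ holds in at most $Pb$ iterations.

Each iteration adds at most $1/\tau$ points to each grid. Every new point is either a fraction with denominator at most $\Delta$ or the result of at most $b$ halvings of an initial cell. Hence the grids have polynomial size. Since $r$ is fixed, $LP(\mathcal T)$ also has polynomial size, and it can be solved in polynomial time [18]. □

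### 4.2 Concentration of the relaxation

Let $\sigma$ be as in Theorem 3.1. We first rewrite (3) as a local system.

For each row $i$, take a rooted tree decomposition of $H_i$ with $O(N)$ nodes, bags of size at most three, and at most two children per node. Assign each term of $F_i$ to one node whose bag contains its column. For each node $a$, write the equation

$$y_a=\sum_{a'\text{ child of }a}y_{a'}+\sum_{j\text{ assigned to }a}\sigma_{ij}g_{ij}(z_j). \tag{7}$$

Here $y_a$ is a new variable, except that it is the constant $0$ at the root. System (7) is square and equivalent to (3). It has $m=O(N^2)$ variables, with at most six in each equation.

Run the algorithm on (7) with $r=7$. By Lemma 2.1, we can choose $R$ and $\Delta$ of polynomial size so that every coordinate of the solution can be marked. Mark these $m$ values.

**Lemma 4.2.** *For every feasible point $\mu$ of $LP(\mathcal T)$ and every column $j_0$, the cells of $z_{j_0}$ other than $\{z^*_{j_0}\}$ have total mass $p\le N\beta$.*

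*Proof.* By Lemma 3.2(i), some $t\in\{\pm1\}^N$ makes every row other than $j_0$ mixed. Map each cell of $z_j$ to a sign by

$$\omega_j=\begin{cases}+1&\text{if the cell lies to the right of }z_j^*,\\-1&\text{if the cell lies to the left of }z_j^*,\\ t_j&\text{if the cell contains }z_j^*.\end{cases}$$

This turns $\mu$ into a local distribution.

Fix a row $i$. Enlarge the bag at each node $a$ by the variables $y$ that occur in (7). This gives a tree decomposition with bags of size at most six. By Lemma 2.2, the cells of all these variables have a joint distribution that agrees with $\mu$ on every bag. We may use it to compute $\mathbb E\,Q_i$.

With probability at least $1-\beta$, none of these cells is uncertain. In that event, the difference between each variable and its true value has a constant sign $e_v\in\{0,\pm1\}$ on its cell. We claim that the numbers $\sigma_{ij}e_j$ are then all zero or include both signs.

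Suppose instead that they are all nonnegative and one is positive. Each equation (7) has a solution in the sampled cells, from which we subtract the true solution. Induction from the leaves shows that $e_{y_a}\ge0$, with strict inequality if a positive term is assigned in the subtree of $a$. At the root, this makes a positive sum equal to zero. The nonpositive case is symmetric, so the claim holds.

If both signs occur, row $i$ is mixed under $\omega$. If all are zero, then $\omega=t$ on the neighbors of row $i$, so the row is again mixed when $i\ne j_0$. For $i=j_0$, the all-zero case requires the cell of $z_{j_0}$ to be $\{z_{j_0}^*\}$. Theorem 3.1(i) therefore gives

$$\mathbb E\,Q_i\ge2(1-\beta)\quad(i\ne j_0),\qquad \mathbb E\,Q_{j_0}\ge2(p-\beta).$$

By Theorem 3.1(ii), $(N-1)(1-\beta)+p-\beta\le N-1$. This is the assertion. □

**Theorem 4.3.** *Let $\sigma$ be an admissible sign-nonsingular pattern, and let the $g_{ij}$ be strictly increasing rational PL functions. Then the exact solution of (3) can be computed deterministically in polynomial time.*

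*Proof.* Reduce to an irreducible block, and run the algorithm on (7) with $\tau=1/(2Nm)$. By Lemma 4.1, within $mb+1$ iterations the algorithm stops or reaches $\beta<1/(2N)$. In the second case, Lemma 4.2 shows that each cell $\{z_j^*\}$ has mass greater than $1/2$. It is therefore the median cell, and all selected pieces are valid at $z^*$. Eliminating the variables $y_a$ from the linear system leaves a matrix with pattern $\sigma$. So the linear system is nonsingular, and the algorithm returns the solution. □

### 4.3 Complexity for $P_*(\kappa)$ LCPs

Problem (1) is equivalent to $Mz^+-z^-+q=0$. To make its terms strictly monotone, let $0<\epsilon<1$ and consider

$$Mx(z)-s(z)+q=0,\qquad x(z):=z^++\epsilon z,\quad s(z):=z^--\epsilon z. \tag{8}$$

On each orthant, (8) is a linear system with matrix $MD'+D''$, where $D'$ and $D''$ are positive diagonal matrices. This matrix is nonsingular when $M\in P_0$. We call a closed orthant *valid* if it contains the solution of its linear system.

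**Lemma 4.4.** *Consider $A(t)z^+-B(t)z^-+q=0$, where the entries of $A$ and $B$ are rational polynomials given by their coefficient lists. Suppose that the linear system of every orthant is nonsingular for $0<t<1$. One can compute $t_0\in(0,1)$ of polynomial size such that every orthant valid at $t_0$ is valid for all $t\in(0,t_0]$.*

*Proof.* After clearing denominators, the determinants in Cramer's rule are integer polynomials in $t$. Their coefficients are bounded by an integer $H$ of polynomial size, uniformly over the orthants. A nonzero polynomial of this kind has no root in $(0,1/(H+2)]$. Take $t_0=1/(H+2)$. □

**Lemma 4.5.** *If $M\in P_*$ and (1) is solvable, then the solutions of (8) stay bounded as $\epsilon\downarrow0$.*

*Proof.* Let $(x^*,s^*)$ solve (1), and let $\alpha$ be its largest entry. For a solution $z$ of (8), put $u=x(z)-x^*$. Then $Mu=s(z)-s^*$. Considering each sign of $z_i$, and using $x_i^*s_i^*=0$, we obtain

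$$u_i(Mu)_i\le\epsilon\big(\alpha|z_i|-z_i^2\big)\le\epsilon\alpha^2/4.$$

Now (2) gives $z_i^2-\alpha|z_i|\le(1+4\kappa)n\alpha^2/4$ for every $i$. □

**Lemma 4.6.** *If $M\in P_*$ is of type A or B, then (8) can be solved in time polynomial in $L$ and the size of $\epsilon$.*

*Proof.* For type A, (8) has the form (3) with a positive diagonal pattern, since $m_{ii}\ge0$. Expand the determinant of any matrix with this pattern. A cycle of length $\ell\ge2$ contributes a factor of sign

$$(-1)^{\ell-1}\prod\operatorname{sign}m_{ij}=-\prod(-\operatorname{sign}m_{ij})=1.$$

All terms are thus nonnegative, and the diagonal term is positive. The pattern is sign-nonsingular and admissible, so Theorem 4.3 applies.

For type B, first suppose that all minors of $T$ are positive. Then $T=B_p\cdots B_1$ with $p=O(n^2)$. Each factor is either a positive diagonal matrix or the identity with one extra positive entry next to the diagonal. The parameters are explicit quotients of products of minors, so they are computable in polynomial time [19].

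Write $\Lambda=\operatorname{diag}(\lambda_i)$ and $D=\operatorname{diag}(d_i)$. The function $h_i(z_i):=d_ix(z_i)-s(z_i)+q_i$ is strictly increasing. For $M=\Lambda(T+D)\Lambda$, system (8) is equivalent to

$$y_i^0=\lambda_ix(z_i),\qquad y^l=B_ly^{l-1}\ \ (1\le l\le p),\qquad y_i^p+\lambda_ih_i(z_i)=0. \tag{9}$$

The variables and equations with index $i$ form a cycle in the bipartite graph of (9). Draw these cycles as concentric circles, with one angular sector for each $l$. The only other edges come from the off-diagonal entries of the $B_l$. Each joins neighboring circles within its own sector, so the graph is planar.

Take any homogeneous linear system with the pattern of (9). Eliminating variables reduces it to $(I+T')y^0=0$. Here $T'$ is a product of nonnegative bidiagonal matrices, so it is TN and $\det(I+T')\ge1$. The pattern is therefore sign-nonsingular, and Theorem 4.3 applies.

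For the two-block form, each circle passes through a variable of the first block, the factors of $T_2$, a variable of the second block, and the factors of $T_1$. The graph is again planar. The two off-diagonal blocks have opposite signs, so elimination again gives $I+T'$ with $T'$ TN.

Finally, let $T$ be nonsingular and TN. The matrix $W(t)=(t^{(i-j)^2})$ has only positive minors for $0<t<1$ [20], and $W(0)=I$. By the Cauchy–Binet formula, $W(t)T$ also has only positive minors. Replace $T$ by $W(t)T$, and likewise $T_1$ and $T_2$. Keep $\epsilon$ fixed and solve (8) at the value $t_0$ of Lemma 4.4. An orthant containing this solution stays valid as $t\downarrow0$. Its matrix is nonsingular at $t=0$, so it is also valid there. □

**Theorem 4.7.** *Let $M$ be a rational $P_*$ matrix of type A, or one given in a rational form of type B. There is a deterministic algorithm that, for every rational $q$, finds an exact solution of (1) or correctly reports that none exists. Its running time is polynomial in the input length and does not depend on $\kappa$.*

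*Proof.* Apply Lemma 4.4 to (8), with $\epsilon$ as the parameter, to obtain $\epsilon_0$. Solve (8) at $\epsilon_0$ by Lemma 4.6, and take an orthant containing the solution. The linear system of this orthant defines a vector $z(\epsilon)$ of rational functions, which solves (8) for all $\epsilon\in(0,\epsilon_0]$. Compute its numerators and denominator by interpolation. Their lowest nonzero coefficients determine the limit as $\epsilon\downarrow0$.

If the limit $z$ is finite, then $(z^+,z^-)$ solves (1). Otherwise (1) has no solution, by Lemma 4.5. □

### 4.4 Band matrices

For band matrices, a quantitative form of the $P$-property can replace the sign condition.

**Theorem 4.8.** *Fix $k$, and let $M$ and $q$ be rational with $m_{ij}=0$ for $|i-j|>k$. Let $1/\delta$ be a positive integer. Suppose that every $M'$ with $|m'_{ij}-m_{ij}|\le\delta|m_{ij}|$ for all $i,j$ is a $P$-matrix. Then (1) can be solved exactly in time polynomial in $L$ and $1/\delta$.*

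*Proof.* Minors are affine in each entry, so their extreme values over the matrices $M'$ occur at vertices of this box. Hence some $\Gamma$ of polynomial size bounds the absolute value of every quotient of a minor of $M'$ by a principal minor of $M'$. We include the empty minor $1$.

For an index set $J$ and a diagonal $D\ge0$, expand the cofactors and the determinant of $M'_{JJ}+D$ in the entries of $D$. Comparing coefficients shows that

$$\text{all entries of }(M'_{JJ}+D)^{-1}\text{ have absolute value at most }\Gamma. \tag{10}$$

Run the algorithm on $Mz^+-z^-+q=0$ with $r=2k+1$. Let $z^*=x^*-s^*$ be the solution, and choose $R>\|z^*\|_\infty$ of polynomial size. For a number $\eta>0$ chosen below, mark the points $x_j^*\pm\eta(1+\delta)^l$, $l\ge0$, that lie in $(-R,R)$.

By Lemma 2.2, the distributions on the windows $\{i-k,\dots,i+k\}$ extend to a joint distribution. Consider an outcome with no uncertain cell. Let $z^{(i)}$ solve equation $i$ in its cells, and put $u_j=(z_j^{(j)})^+-x_j^*$. The positions of the marks give

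$$(z_j^{(i)})^+-x_j^*=(1+\delta_{ij})u_j+\xi_{ij},\qquad|\delta_{ij}|\le\delta,\quad|\xi_{ij}|\le2\eta.$$

Thus $(z_i^{(i)})^--s_i^*=(M'u+\xi)_i$ for some $M'$ in the box, where $\xi_i=\sum_jm_{ij}\xi_{ij}$. Complementarity gives $u_i(M'u+\xi)_i\le0$. On the support $J$ of $u$, this means that $(M'_{JJ}+D)u_J=-\xi_J$ for some diagonal $D\ge0$.

By (10), $|z_j^{(j)}-z_j^*|\le C\eta$ for a number $C$ of polynomial size that does not depend on $\eta$. By Cramer's rule, we can choose $\eta$ of polynomial size so that $C\eta$ is less than every nonzero $|z_j^*|$. Since $0$ is a grid point, the cell of $z_j$ then has the sign of $z_j^*$ whenever $z_j^*\ne0$.

The number and the sizes of the marks are polynomial in $L$ and $1/\delta$. Choose $\Delta$ accordingly, and take $\tau\le1/(2P)$. Lemma 4.1 gives an iteration with $\beta<1/2$. In that iteration, every median cell with $z_j^*\ne0$ has the correct sign, and the algorithm stops. □

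If $\delta$ is unknown, one tries $1/2,1/4,\dots$, and cuts off each run at its iteration bound.

**Corollary 4.9.** *Fix $k$, and let $1/\rho$ be a positive integer. Let the $p\le(2k+1)n$ entries in the band of $M$ be independent rational random variables in $[-1,1]$. Suppose that each falls in any closed interval of length $\rho$ with probability at most $\gamma$. Then, with probability at least $1-2p\gamma$, either $M$ is not a $P$-matrix or (1) is solved for every rational $q$ in time polynomial in $L$ and $1/\rho$.*

*Proof.* Let $\mathcal A_0\subset R^p$ be the set of band $P$-matrices, and let $E_l$ be the $l$th coordinate vector. Define

$$\mathcal A_l:=\{M:\ M+\rho E_l\in\mathcal A_{l-1},\ M-\rho E_l\in\mathcal A_{l-1}\}.$$

The set $\mathcal A_0$ meets every axis-parallel line in an interval, because minors are affine in each entry. By induction, so does each $\mathcal A_l$, and $\mathcal A_l\subset\mathcal A_{l-1}$. A line in direction $E_l$ meets $\mathcal A_{l-1}\setminus\mathcal A_l$ in at most two intervals of length at most $\rho$. Hence $\mathcal A_0\setminus\mathcal A_p$ has probability at most $2p\gamma$. For $M\in\mathcal A_p$, the whole box of radius $\rho$ around $M$ lies in $\mathcal A_0$. Theorem 4.8 then applies with $\delta=\rho$. □

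For uniform noise of width $w$ on a grid of spacing at most $\rho$, one may take $\gamma=2\rho/w$. The corollary is therefore a smoothed polynomial bound, in which $q$ is not perturbed.

## 5. Examples

**Example 5.1 (the test problems of [3]).** The first test matrix is $\begin{pmatrix}0&1\\-2&0\end{pmatrix}$. It has a single directed cycle, which is negative, so it is of type A. It also has the two-block form of type B.

The second test matrix equals $KK^T$, where $K=(I+Z)(I-Z)^{-1}$ and $Z$ is the lower shift matrix. Both factors of $K$ are products of nonnegative bidiagonal matrices. Hence $KK^T$ is nonsingular and TN.

The third test matrix is $\operatorname{tridiag}(-1,4,-1)$. It equals $\Lambda T\Lambda$, where $\Lambda$ has alternating signs and $T=\operatorname{tridiag}(1,4,1)$ is TN.

These three matrices have $\kappa\le1/4$. The next example shows that our classes also contain matrices for which no scaling makes $\kappa$ polynomial.

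**Example 5.2.** Let $n\ge3$ be odd, and define $(Mx)_i=x_i+2x_{i-1}$, with indices modulo $n$. This is a $P$-matrix of type A. In the order $1,n,2,n-1,\dots$, it also satisfies the hypotheses of Theorem 4.8 with $k=2$ and $\delta=1/2$.

Fix an index $a$. Put $x_{a+l}=(-2)^l$ for $0\le l\le n-3$, and put $x_{a-2}=-x_{a-3}$ and $x_{a-1}=0$. The only nonzero products $x_i(Mx)_i$ are $1$ at $i=a$ and $-4^{n-3}$ at $i=a-2$. If $w>0$ and $\operatorname{diag}(w)M\in P_*(\kappa)$, then (2) gives

$$(1+4\kappa)w_a\ge4^{n-3}w_{a-2}.$$

Multiplying over all $a$ gives $1+4\kappa\ge4^{n-3}$. Column scalings give nothing further [5]. Thus the first three bounds in Table 1 are exponential on these classes.

## 6. Concluding remarks

We have shown that $\kappa$ can be removed from the complexity of the $P_*(\kappa)$ LCP for matrices of types A and B. The proof turns a uniqueness argument into an algorithm: Euler's formula expresses uniqueness as a sum of local inequalities, and a linear program can enforce those inequalities. The polynomials have high degree, and we make no claim of practical efficiency.

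Several cases are not settled here. Theorem 4.7 does not cover a matrix without positive feedback that has a strong component which is neither planar nor strongly 2-connected. For band matrices, a worst-case polynomial bound would follow if $1/\delta$ in Theorem 4.8 could be replaced by $\log(1/\delta)$. Polynomial solvability of all $P_*$ LCPs remains open.
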